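# Nearly optimal integrality gaps for all semidefinite relaxations of weighted voting classifier selection

Claude

*Autonomous unpublished manuscript*

*Keywords:* Weighted voting classification, Integrality gap, Extended formulations, Semidefinite programming, Big-M constants

**Abstract.** We study convex relaxations for minimizing the errors of a weighted voting classifier plus a penalty $C$ per nonzero weight. On $m$ observations, the soft margin linear program is known to have an exponential integrality gap, which valid inequalities reduce to $m$ when $C\ge1$. We prove, without complexity assumptions, that both gaps are nearly the best possible among all linear and semidefinite extended formulations. For $C=0$, there are data sets on which every such relaxation of size at most $2^{m/\mathrm{polylog}\,m}$ underestimates the error on some subsample by a factor of at least $2^{m/\mathrm{polylog}\,m}$. Both exponents are optimal up to the polylogarithmic factors. For $C\ge1$, every relaxation of polynomial size has worst-case gap at least $(m/C)/(\log m)^{2+o(1)}$. The proof constructs a sparse linear system that has no real solution but has a pseudo-solution of nearly linear degree and exponentially small error.

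## 1. Introduction

This paper asks how closely a convex relaxation of moderate size can approximate the training error of a weighted voting classifier. A data set consists of $m$ observations, labels $y\in\{-1,1\}^m$, and $u$ base classifiers, whose votes form a matrix $H\in\{-1,0,1\}^{m\times u}$ with rows $H_i$. For a sample $S\subseteq[m]=\{1,\dots,m\}$ and a penalty $C\ge0$, the *sparse weighted voting classifier* problem of Goldberg and Eckstein [8] is

$$z(S)=\min_{\lambda\in\mathbb R^u_+}\ \sum_{i\in S}\mathbf I(y_iH_i\lambda<1)+C\|\lambda\|_0 .\tag{1}$$

Here $\mathbf I$ is the indicator function and $\|\lambda\|_0$ counts nonzero entries. The case $C=0$ is the minimum disagreement halfspace problem.

Goldberg and Eckstein model (1) as a mixed integer program (MIP) with a "big-M" constant $m^{m/2}$. They identify its relaxation with the soft margin linear program (LP), show that its gap is exponential, and add inequalities that reduce the gap to $m$ when $C\ge1$. Other work develops stronger relaxations of the misclassification count [5,6], or removes the large constant at the price of exponentially many inequalities [7]. Since the minimum number of errors can be approximated within a factor $u+1$ in polynomial time [2], one might expect some compact relaxation to have a polynomial gap.

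We show that none does. We allow any semidefinite program, with any auxiliary variables and real coefficients, provided that $S$ enters only through the objective. Theorem 6.2 gives data sets on which every such relaxation of size at most $2^t$ has gap at least

$$\Bigl(2^{-t}+\frac Cm\,t^2(\log t)^{O(1)}\Bigr)^{-1},$$

for $t$ as large as $m/(\log m)^{O(1)}$. Thus, for $C=0$, a relaxation must be almost as large as complete enumeration or almost as weak as the big-M formulation.

Size lower bounds for general relaxations of constraint satisfaction problems were proved by Lee, Raghavendra and Steurer [15], by Kothari, Meka and Raghavendra [14], and, in exponential form for semidefinite programs, by Kothari and Lin [13]. We follow their strategy of converting a degree bound into a size bound. Their usual hard instances, such as parity equations, do not serve here, because separability is itself an LP feasibility question. For the same reason, our question differs from those about monotone linear programs [12,16,20], which concern whether a small LP can recognize feasibility at all. Our instances must be refutable by linear programming, but only by an exponentially small amount.

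The closest earlier result of this kind is due to Göös et al. [9]. They give formulas with constant-degree Sherali–Adams refutations for which every refutation of degree $n^{o(1)}$ needs coefficients of magnitude $\exp(n^{\Omega(1)})$. Large coefficients are also known to be necessary in sum-of-squares proofs for some polynomial systems that do not come from clauses [18]. We need a bounded-width example for sum of squares in which both the degree and the logarithm of the coefficients are nearly linear. Its construction, in Sections 3 and 4, is the main step of the proof.

## 2. Relaxations and two upper bounds

Let $\mathcal F$ be the set of $(\xi,\mu)\in\{0,1\}^m\times\{0,1\}^u$ for which some $\lambda\ge0$ satisfies $y_iH_i\lambda\ge1$ whenever $\xi_i=0$, and $\lambda_j=0$ whenever $\mu_j=0$. Then $z(S)$ is the minimum of $\sum_{i\in S}\xi_i+C\sum_j\mu_j$ over $\mathcal F$.

A set $Q$ has *size* at most $s$ if it is an affine image of $\{x\in\mathcal A\mid\mathcal L(x)\succeq0\}$, where $\mathcal A$ is an affine space and $\mathcal L$ is an affine map into the symmetric $s\times s$ matrices. An LP with $s$ inequalities is the diagonal case. A *relaxation* is such a set with $Q\supseteq\mathcal F$. Let $z_Q(S)$ be the infimum of the objective over $Q$. The *gap* of $Q$ is the least $\gamma\ge1$ such that $z(S)\le\gamma z_Q(S)$ for every $S$, and is infinite if there is none.

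The relaxation may depend arbitrarily on $H$, $y$ and $C$. As usual for extended formulations, it must serve a family of objectives, since for one objective a single inequality closes the gap. Corollary 6.3 treats a fixed objective.

With $K=m^{m/2}$, the constraints of the MIP in [8] are

$$\operatorname{diag}(y)H\lambda+(mK+1)\xi\ge\mathbb 1,\qquad 0\le\lambda\le K\mu,\qquad \xi,\mu\text{ binary}.\tag{2}$$

Every point of $\mathcal F$ extends to a solution of (2). Indeed, by Cramer's rule and Hadamard's inequality, a basic witness $\lambda$ has at most $m$ nonzero entries, each at most $K$ [8, proof of Proposition 2.1].

**Proposition 2.1.** *Every data set has an LP relaxation of size $3(m+u)$ whose gap is at most $3(m+u)K$ and, if $C>0$, at most $\max\{1,m/C\}$.*

**Proof.** Replace integrality in (2) by $\xi,\mu\ge0$, and add the valid inequalities $\xi_i+\sum_j\mu_j\ge1$.

Let $\gamma=3(m+u)K$. Given a feasible point, round the entries of $(\xi,\mu)$ that are at least $1/\gamma$ to one and the others to zero. Set $\lambda_j=0$ wherever $\mu_j$ became zero. An observation whose $\xi_i$ became zero retains margin at least $1-(mK+1)/\gamma-uK/\gamma\ge1/3$. Hence $3\lambda$ witnesses that the rounded point is in $\mathcal F$, and the cost has grown by a factor at most $\gamma$.

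The added inequalities give $z_Q(S)\ge\min\{|S|,C\}$, while $z(S)\le|S|$. This proves the second bound. □

We use these simple inequalities because the pair inequalities of [8], as stated there, can fail when base classifiers abstain. An example is $H_1=(1,0)$, $H_2=(1,-1)$, $y=(1,-1)$, $\lambda=(1,2)$.

## 3. A nearly solvable system of equations

From now on $\ell$ is a sufficiently large integer, and "polylog" denotes a quantity bounded by $(\log\ell)^{O(1)}$. We write $e(x)=\exp(2\pi ix)$, and $\langle x\rangle$ for the distance from $x$ to the nearest integer.

A chain of equations $\kappa x_t=x_{t-1}$ produces exponentially small numbers, but it exposes their fractional values in individual variables. We hide these values by combining a cyclic chain with a shift-invariant expander code. The construction adapts products used for quantum codes [11,17], with $\kappa-x$ over the integers in place of $1+x$ over $\mathbb F_2$. The first lemma is a standard expander code argument [1,17,21].

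**Lemma 3.1.** *There are $B=O(\log\ell)$ and a $0/1$ matrix $P$, with columns indexed by $\mathbb Z_\ell\times[B]$ and rows by $\mathbb Z_\ell\times[B/2]$, such that:*

1. *$P$ is invariant under adding one to the first coordinate of both indices;*
2. *each column has at most $8$ ones and each row at most $B$;*
3. *for every set $X$ of at most $\ell$ columns, at least $|X|/B$ rows have exactly one $1$ in $X$.*

**Proof.** Let $\delta=10^{-4}$. By Hoeffding's inequality, for a suitable multiple $B=O(\log\ell)$ of four with $B\ge4/\delta^2$, there are $a_1,\dots,a_B\in\mathbb Z_\ell$ such that $|\sum_ie(ja_i/\ell)|\le\delta B/4$ for all nonzero $j\in\mathbb Z_\ell$. Form a bipartite multigraph on two copies of $\mathbb Z_\ell$, in which edge $(t,i)$ joins $t$ to $t+a_i$. Its nontrivial singular values are at most $\delta B/4$.

Next form a $(B/4)\times B$ matrix $P_0$ by letting each column pick four rows independently at random and placing ones there. If a set of $j$ columns picks no row exactly once, its picks lie in at most $2j$ rows. The probability that this happens for some set with $1\le j\le\delta B$ is at most

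$$\sum_j\binom Bj\binom{B/4}{2j}\Bigl(\frac{8j}B\Bigr)^{4j}\le\sum_{j\ge1}(64e^3\delta)^j<1 .$$

Fix $P_0$ for which it does not happen. Each vertex meets one edge with each label $i$, so we may place a copy of $P_0$ on the edges at every vertex. The resulting matrix $P$ satisfies 1 and 2.

Call a vertex heavy if it meets more than $\delta B$ edges of $X$. Each side has at most $|X|/(\delta B)$ heavy vertices. By the expander mixing lemma, at most $|X|^2/(\delta^2B\ell)+|X|/4\le|X|/2$ edges join two heavy vertices. Hence at least $|X|/B$ vertices meet $X$ without being heavy, and each supplies a row as in 3. □

Define $p\in(0,1)$ by $(2B)^p=1+1/(16B)$, and for a real vector $x$ put

$$\|x\|=\sum_c\langle x_c\rangle^p .$$

This function is subadditive and depends only on $x$ modulo one. Let $\kappa$ be the least integer with $\kappa^p\ge66B$. Then $\kappa^p\le67B$ and $\kappa\ge2^{16B}$, and both $1/p$ and $\log\kappa$ are polylog. Let $(Z\sigma)_{t,i}=\sigma_{t+1,i}$, and define an integer matrix $A_0$, with rows indexed by $\mathbb Z_\ell\times[B]$, by

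$$A_0^\top\sigma=(\kappa\sigma-Z\sigma,\ P\sigma).$$

**Lemma 3.2.** *If $\|\sigma\|\le\ell/(134B)$, then $\|\sigma\|\le8B\|A_0^\top\sigma\|$.*

**Proof.** First let $x$ have at most $\ell$ noninteger entries. For $\tau>0$ put $X(\tau)=\{c\mid\langle x_c\rangle>\tau\}$ and $\tau'=\tau/(2B)$. Suppose a row of $P$ meets $X(\tau')$ exactly once, in an element of $X(\tau)$. The corresponding entry of $Px$ is then at distance more than $\tau-B\tau'=\tau/2$ from the integers. By Lemma 3.1, the number of such rows is at least

$$|X(\tau')|/B-8\bigl(|X(\tau')|-|X(\tau)|\bigr).$$

Integrating with respect to $d(\tau^p)$ gives

$$2^p\|Px\|\ge\|x\|/B-8\bigl((2B)^p-1\bigr)\|x\|=\|x\|/(2B).$$

Thus $\|x\|\le4B\|Px\|$.

Now write $\sigma=x+x'$, where $x$ is obtained by rounding each entry to a nearest multiple of $1/\kappa$. If $x_c$ is not an integer, then $\langle\sigma_c\rangle\ge1/(2\kappa)$. So $x$ has at most $(2\kappa)^p\|\sigma\|\le\ell$ noninteger entries. Also,

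$$\|x'\|=\kappa^{-p}\|\kappa\sigma\|\le\kappa^{-p}\bigl(\|\kappa\sigma-Z\sigma\|+\|\sigma\|\bigr).$$

Using $\|Px'\|\le8\|x'\|$, we obtain

$$\|\sigma\|\le4B\|P\sigma\|+(32B+1)\|x'\|\le4B\|P\sigma\|+\tfrac12\bigl(\|\kappa\sigma-Z\sigma\|+\|\sigma\|\bigr).$$

Rearranging proves the lemma. □

**Lemma 3.3.** *There is a vector $\bar\sigma$ with entries in $[0,1)$ such that $g=A_0^\top\bar\sigma$ is integral and some entry $\varepsilon=\bar\sigma_{c_0}$ satisfies $0<\varepsilon\le2^{-\ell}$.*

**Proof.** Let $M=\kappa^\ell-1$. For $x\in\mathbb Z^B$, put $\sigma_{t,i}=x_i\kappa^t/M$ for $0\le t<\ell$. Then $Z\sigma\equiv\kappa\sigma$ modulo one. By shift invariance, $(P\sigma)_{t,j}\equiv\kappa^t(P\sigma)_{0,j}$.

The $B/2$ homogeneous equations $(P\sigma)_{0,j}=0$ have an integer solution $x$ whose entries have greatest common divisor one. For this $x$, the vector $A_0^\top\sigma$ is integral. The orders of the numbers $x_i/M$ in $\mathbb R/\mathbb Z$ have least common multiple $M$, so one of them has order $M'\ge M^{1/B}\ge2^\ell$. Some integer multiple of $\sigma$ therefore has an entry congruent to $1/M'$. Let $\bar\sigma$ be its fractional part. □

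Let $b_0$ be the unit vector at $c_0$. Every real solution of $A_0x=b_0$ has $g^\top x=\varepsilon$. We now add sparse equations that force $g^\top x=0$.

Take the smallest hypercube graph with at least as many vertices as $A_0$ has columns. Identify the columns with distinct vertices, and orient the edges arbitrarily. With one new variable $f_a$ for each edge $a$, consider

$$A_0x=b_0,\qquad g_jx_j+\sum_{a\text{ leaving }j}f_a-\sum_{a\text{ entering }j}f_a=0\quad\text{for each vertex }j.\tag{3}$$

The term $g_jx_j$ is absent if $j$ is not a column. Write (3) as $Av=b$, where $v=(x,f)$ has $n$ entries. The numbers of variables and equations lie between $\ell$ and $\ell\cdot$polylog. Each row has at most $\Delta=O(\log\ell)$ nonzero entries, all integers of magnitude at most $\kappa$, and $b$ is a unit vector. The vector $\omega=(\bar\sigma,-\mathbb 1)$ satisfies

$$A^\top\omega=0,\qquad\omega^\top b=\varepsilon,$$

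so (3) has no real solution. The next proposition shows that, among small multipliers, only multiples of $\omega$ can give a contradiction, even modulo one.

**Proposition 3.4.** *Let $L=545B^2$. If $\|\zeta\|\le\ell/L$, then $\|\zeta-t\omega\|\le L\|A^\top\zeta\|$ for some $t\in[-\frac12,\frac12]$.*

**Proof.** Write $\zeta=(\sigma,\sigma')$ and $E=\|A^\top\zeta\|$. The entries of $A^\top\zeta$ are $(A_0^\top\sigma)_j+g_j\sigma'_j$ and the differences of $\sigma'$ along edges. Let the hypercube have $n_0$ vertices. Join each ordered pair of vertices by the path that corrects coordinates from left to right. Each edge lies on $n_0$ of these paths, so $\sum_{j,j'}\langle\sigma'_j-\sigma'_{j'}\rangle^p\le n_0E$.

Choose $t\in[-\frac12,\frac12]$ to minimize $\|\sigma'+t\mathbb 1\|$. The minimum is at most $E$, and also at most $\|\sigma'\|$. The second bound gives $\|t\bar\sigma\|\le n_0|t|^p\le2\|\sigma'\|$. Hence $\|\sigma-t\bar\sigma\|\le2\|\zeta\|\le\ell/(134B)$. Moreover,

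$$\bigl(A_0^\top(\sigma-t\bar\sigma)\bigr)_j=\bigl((A_0^\top\sigma)_j+g_j\sigma'_j\bigr)-g_j(\sigma'_j+t).$$

Since $g_j$ is an integer with $|g_j|^p\le67B$, we get $\|A_0^\top(\sigma-t\bar\sigma)\|\le68BE$. Lemma 3.2 yields $\|\sigma-t\bar\sigma\|\le544B^2E$. Adding $\|\sigma'+t\mathbb 1\|\le E$ finishes the proof. □

## 4. An approximate pseudo-expectation

We next construct a functional that behaves, on functions of few variables, like an average over integer solutions of (3). We adapt the equivalence class argument of Grigoriev [10] and Schoenebeck [19]. Here the phases are only approximately consistent, and a weight function is needed to pass from congruences to equations.

Let $h=(\Delta\kappa n)^2$, and let $q$ be the least power of two with $n(2h/q)^p\le1/(8L)$. Then $\log q$ is polylog. Identify $\mathbb Z_q$ with the integers in $[-q/2,q/2)$. Put

$$R=\frac{\ell}{6L^2},\qquad d=\Bigl\lfloor\min\Bigl\{R-1,\frac{\ell}{4\log_2q}\Bigr\}\Bigr\rfloor,\qquad\eta=2^{-\ell/2}.$$

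Call a function $f:\mathbb Z_q^n\to[-1,1]$ *local* if it depends on at most $d$ variables.

**Lemma 4.1.** *There are a linear functional $\tilde{\mathbb E}$ on the real functions on $\mathbb Z_q^n$, with $\tilde{\mathbb E}1=1$, and real vectors $\Phi_f$, such that for all local $f,f'$:*

1. *$|\tilde{\mathbb E}(ff')-\Phi_f^\top\Phi_{f'}|\le\eta$;*
2. *$|\tilde{\mathbb E}f|\le\eta$ if there is an equation of (3) such that $f$ vanishes wherever that equation holds over the integers.*

**Proof.** The characters of $\mathbb Z_q^n$ are $e_\theta(v)=e(\theta^\top v)$, for $\theta\in(q^{-1}\mathbb Z/\mathbb Z)^n$. Call $\theta$ *derivable* if $\theta\equiv A^\top\zeta$ modulo one for some real $\zeta$ with $\|\zeta\|\le L\|\theta\|$, and fix such a $\zeta=\zeta(\theta)$. Define a complex linear functional by $\Psi(e_\theta)=e(\zeta(\theta)^\top b)$ for derivable $\theta$, and $\Psi(e_\theta)=0$ otherwise.

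For a frequency $\theta\equiv A^\top\zeta$, Proposition 3.4 has two consequences.

- (a) If $\|\zeta\|\le\ell/L$, then $\theta$ is derivable, with witness $\zeta-t\omega$.
- (b) If $\|\zeta\|+L\|\theta\|\le\ell/L$, then $|\Psi(e_\theta)-e(\zeta^\top b)|\le4\varepsilon$. Indeed, $A^\top(\zeta-\zeta(\theta))\equiv0$, so $\zeta-\zeta(\theta)\equiv t\omega$ with $|t|\le\frac12$.

*Normalization.* Let $G(v)=\prod_j\cos^{2h}(\pi v_j/q)$. The Fourier coefficients of $G$ and $G^2$ are nonnegative and symmetric, and they are supported on $\|\theta\|\le1/(8L)$. Put

$$D_0=\sum_{\theta\text{ derivable}}\widehat{G^2}(\theta),\qquad D=\operatorname{Re}\Psi(G^2).$$

Each nonzero term of $D_0$ has $\|\zeta(\theta)\|\le1/8$. Since $b$ is a unit vector, it follows that $\langle\zeta(\theta)^\top b\rangle\le1/8$. Hence $D\ge D_0/2$. Also $D_0\ge\widehat{G^2}(0)\ge q^{-n}$. Define

$$\tilde{\mathbb E}f=\operatorname{Re}\Psi(G^2f)/D .$$

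*Property 1.* On the ball $\|\theta\|\le R$, write $\theta\sim\theta'$ if $\theta-\theta'$ is derivable. This relation is reflexive and symmetric. It is transitive by (a), because a sum of two witnesses has $\|\cdot\|\le4LR\le\ell/L$.

Choose a representative $\theta_0$ of each class, and set $\varphi(\theta)=e(\zeta(\theta-\theta_0)^\top b)$ on that class. Since $6LR=\ell/L$, (b) gives

$$|\Psi(e_{\theta-\theta'})-\varphi(\theta)\overline{\varphi(\theta')}|\le4\varepsilon\qquad\text{for }\theta\sim\theta'.\tag{4}$$

For local $f$, the spectrum of $Gf$ lies in the ball, and $\sum_\theta|\hat f(\theta)|\le q^{d/2}$. For a frequency $\vartheta$ with at most $d$ nonzero entries, form the vector whose entry at a class $\mathcal C$ is $\sum_{\theta\in\mathcal C}\hat G(\theta-\vartheta)$. Its squared Euclidean length is exactly $D_0$, whatever $\vartheta$ is. Expanding $f$ and $f'$ in characters and applying Cauchy–Schwarz to these vectors gives

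$$\sum_{\theta\sim\theta'}|\widehat{Gf}(\theta)|\,|\widehat{Gf'}(\theta')|\le q^dD_0 .\tag{5}$$

Let $\Phi_f$ consist of the real and imaginary parts of the numbers $D^{-1/2}\sum_{\theta\in\mathcal C}\widehat{Gf}(\theta)\varphi(\theta)$, over all classes $\mathcal C$. We have

$$\Psi(G^2ff')=\sum_{\theta\sim\theta'}\widehat{Gf}(\theta)\,\overline{\widehat{Gf'}(\theta')}\,\Psi(e_{\theta-\theta'}).$$

By (4) and (5), the error in property 1 is at most $8\varepsilon q^d\le8\cdot2^{-3\ell/4}\le\eta$.

*Property 2.* Let the equation be row $c$, say $a^\top v=b_c$. Let $\theta$ be in the spectrum of $G^2f$, and let $\theta'=\theta+ja/q$ for an integer $j$. Then $\|\theta\|\le R$ and $\|\theta'\|\le R+\Delta\le2R$. Changing coordinate $c$ of a witness by $\pm j/q$ and applying (a) shows that $\theta$ is derivable if and only if $\theta'$ is. When they are derivable, (b) gives

$$|e(-jb_c/q)\Psi(e_{\theta'})-\Psi(e_\theta)|\le4\varepsilon .$$

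Let $J(v)=q^{-1}\sum_{j=0}^{q-1}e(j(a^\top v-b_c)/q)$, the indicator of $a^\top v\equiv b_c\pmod q$. Averaging over $j$ and using (5) with $f'=1$, we get $|\tilde{\mathbb E}f-\tilde{\mathbb E}(fJ)|\le8\varepsilon q^d$.

Where $fJ\neq0$, the number $a^\top v-b_c$ is a nonzero multiple of $q$. Some variable then has magnitude at least $q/(2\Delta\kappa)$, so $G^2(v)\le\cos^{4h}(\pi/(2\Delta\kappa))\le e^{-n^2}$. Every function $F$ satisfies $|\Psi(F)|\le q^{n/2}\max|F|$. Therefore

$$|\tilde{\mathbb E}f|\le8\varepsilon q^d+2q^{3n/2}e^{-n^2}\le\eta .\qquad\square$$

We now pass to binary variables. For $I\subseteq[N]$ and $\beta\in\{0,1\}^N$, let $\chi_I(\beta)=\prod_{j\in I}(-1)^{\beta_j}$. Put $r=\lfloor d/\Delta\rfloor$, so that $\ell/\text{polylog}\le r\le\ell/4$.

**Proposition 4.2.** *There is a system $A'\beta=b'$ of $N'$ equations in $N$ variables, with $\ell\le N$ and $N,N'\le\ell\cdot\mathrm{polylog}$, that has no real solution. Its entries lie in $\{-1,0,1\}$, and each equation has at most five terms. Moreover, a linear functional $\tilde{\mathbb E}$ on the real functions on $\{0,1\}^N$ satisfies:*

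1. *$\tilde{\mathbb E}1=1$, and $|\tilde{\mathbb E}\chi_I|\le2$ for all $I$;*
2. *the matrix $(\tilde{\mathbb E}\chi_I\chi_J)_{|I|,|J|\le r}$ is entrywise within $\eta$ of a positive semidefinite matrix;*
3. *$|\tilde{\mathbb E}F|\le\eta$ whenever $|F|\le1$, $F$ depends on at most $r$ variables, and $F$ vanishes on all binary solutions of one of the equations.*

**Proof.** Write each $v_j$ in two's complement with $\log_2q$ bits. Represent the constant one by a bit $\beta_*$ with the equation $\beta_*=1$. After expanding the coefficients in binary and moving negative terms across, each equation of (3) equates two sums of polylog terms of the form $2^i\beta$.

On each side, work through the exponents in increasing order. Whenever two terms $2^i\beta_1$ and $2^i\beta_2$ share the current exponent, replace them by $2^i\beta_3+2^{i+1}\beta_4$. Here $\beta_3,\beta_4,\beta_5$ are new variables, subject to

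$$\beta_1+\beta_2=\beta_3+\beta_4+\beta_5,\qquad\beta_4=\beta_5 .$$

The number of terms stays fixed, and each occupied exponent retains one term, so there are only polylog steps. Finally, equate the two sides exponent by exponent, treating a missing term as zero. A real solution of the resulting system would give a real solution of (3), so there is none.

Each $v\in\mathbb Z_q^n$ determines a binary vector $\beta(v)$ by binary addition, and each bit depends on at most $\Delta$ entries of $v$. If $v$ satisfies an equation of (3), then $\beta(v)$ satisfies all the equations made from it. Applying the functional of Lemma 4.1 to $F(\beta(v))$ gives properties 2 and 3.

Since $\chi_I^2=1$, the diagonal entries of the semidefinite matrix in 2 are at most $1+\eta$. Hence $|\tilde{\mathbb E}\chi_I|\le1+2\eta$ for $|I|\le2r$. Redefine $\tilde{\mathbb E}\chi_I=0$ for $|I|>2r$. This gives 1 without affecting 2 or 3. □

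Let $\operatorname{viol}(\beta)$ be the number of equations that $\beta$ violates. Then $\operatorname{viol}\ge1$ everywhere, although $\tilde{\mathbb E}\operatorname{viol}\le N'\eta$.

## 5. From degree to size

As in [14,15], we place many copies of this system in one instance and show that a small relaxation is weak on one of them. We need an explicit, exponentially small additive error, so we give a direct proof.

Let $\rho=\sqrt{r/(20N)}$ and $k=\lceil\rho^{-6}\rceil$, so that $k$ is polylog. For a table $w\in\{0,1\}^{N\times k}$ and $\alpha\in[k]^N$, write $w_\alpha=(w_{j,\alpha_j})_{j\in[N]}$. Expectations over $w$ are uniform, and $\|\cdot\|_F$ is the Frobenius norm.

**Lemma 5.1.** *Let $V(w)$ be a positive semidefinite matrix for each table $w$. There are $\alpha\in[k]^N$ and a positive semidefinite block matrix $U=(U_{I,J})_{I,J\subseteq[N]}$ such that, for all $\beta\in\{0,1\}^N$,*

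$$\mathbb E[V(w)\mid w_\alpha=\beta]=\sum_{I,J}\rho^{|I|+|J|}\chi_I(\beta)\chi_J(\beta)\,U_{I,J},\qquad\|U\|_F^2\le(1+\rho^2)^N\,\mathbb E\|V\|_F^2 .$$

**Proof.** Keep $\rho$ and $k$ fixed, and use induction on the number of rows of the table. Suppose first that there is one row. For $a\in[k]$, define symmetric matrices $X,Y$ by

$$X+(-1)^\beta Y=\mathbb E[V\mid w_a=\beta]^{1/2}\qquad(\beta=0,1).$$

Then $X^2+Y^2=\mathbb EV$ and $XY+YX=\hat V_a$, where $\hat V_a=\mathbb E[(-1)^{w_a}V]$. Work in an orthonormal eigenbasis of $Y$. Since $X\pm Y\succeq0$, we have $X_{ii}\ge|Y_{ii}|$, and so $|(\hat V_a)_{ii}|\ge2Y_{ii}^2$. Thus $\|Y^2\|_F\le\|\hat V_a\|_F/2$, a case of a known inequality for matrix square roots [3, Section X.1].

Set

$$U^{(a)}=\begin{pmatrix}X\\Y/\rho\end{pmatrix}\begin{pmatrix}X\\Y/\rho\end{pmatrix}^{\!\top}.$$

This matrix satisfies the required identity, and

$$\|U^{(a)}\|_F^2=\|X^2+\rho^{-2}Y^2\|_F^2\le\Bigl(\|\mathbb EV\|_F+\frac{\|\hat V_a\|_F}{2\rho^2}\Bigr)^2\le\Bigl(1+\frac1{4\rho^4k}\Bigr)\bigl(\|\mathbb EV\|_F^2+k\|\hat V_a\|_F^2\bigr).$$

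By Parseval's identity, the average over $a$ is at most $(1+\rho^2)\mathbb E\|V\|_F^2$.

For several rows, apply this construction to the last row, separately for each value $w'$ of the other rows. Some single $a$ satisfies $\mathbb E_{w'}\|U^{(a)}(w')\|_F^2\le(1+\rho^2)\mathbb E\|V\|_F^2$. Take it as the last entry of $\alpha$, and apply the induction hypothesis to $w'\mapsto U^{(a)}(w')$. Splitting each resulting block into four gives $U$. □

**Proposition 5.2.** *Let $Q$ have size at most $2^{r/4}$, and let $x(w)\in Q$ for each table $w$. There are $\alpha\in[k]^N$ and real weights $c(w)$ summing to one such that*

$$\sum_wc(w)x(w)\in Q,\qquad\sum_wc(w)\operatorname{viol}(w_\alpha)\le2^{-r/4}.$$

**Proof.** Choose a feasible preimage of each $x(w)$ in the description of $Q$, and let $V(w)\succeq0$ be the value of $\mathcal L$ there. For the first conclusion it suffices that $\sum_wc(w)V(w)\succeq0$.

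We first rescale these matrices, in the spirit of [4]. Restrict them to the orthogonal complement of their common kernel. (If they all vanish, replace each by the scalar $1$.) Choose a probability distribution $\pi$ maximizing $\det\sum_w\pi(w)V(w)$, and apply a congruence that makes this sum the identity matrix $\mathrm{Id}$. Differentiating the determinant toward $V(w)$ gives $\operatorname{tr}(V(w)-\mathrm{Id})\le0$. Hence $\|V(w)\|_F\le2^{r/4}$. Lemma 5.1 now supplies $\alpha$ and $U$ with $\|U\|_F\le2^{r/4}e^{r/40}$.

Let $\nu(w)$ be the weights representing the linear functional $F\mapsto\tilde{\mathbb E}_\beta\,\mathbb E[F(w)\mid w_\alpha=\beta]$. They sum to one, and $\sum_w\nu(w)\operatorname{viol}(w_\alpha)\le N'\eta$. Also,

$$\sum_w\nu(w)V(w)=\sum_{I,J}W_{I,J}U_{I,J},\qquad\text{where }W_{I,J}=\rho^{|I|+|J|}\,\tilde{\mathbb E}\chi_I\chi_J .$$

Take the semidefinite matrix of Proposition 4.2, scale its entries by $\rho^{|I|+|J|}$, and extend it by zeros to obtain $W'\succeq0$. We have

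$$\sum_I\rho^{2|I|}\le e^{r/20},\qquad\sum_{|I|>r}\rho^{2|I|}\le4^{-r}(1+4\rho^2)^N\le4^{-r}e^{r/5}.$$

As $\eta\le2^{-r}$, it follows that

$$\|W-W'\|_F^2\le\eta^2e^{r/10}+8\cdot4^{-r}e^{r/4}\le9\cdot4^{-r}e^{r/4}.$$

For a Euclidean unit vector $a$, the matrix $(a^\top U_{I,J}a)_{I,J}$ is positive semidefinite and has Frobenius norm at most $\|U\|_F$. Its inner product with $W'$ is nonnegative. Therefore

$$a^\top\Bigl(\sum_w\nu(w)V(w)\Bigr)a\ge-\|U\|_F\|W-W'\|_F\ge-3\cdot2^{-3r/4}e^{3r/20}\ge-\tau,$$

where $\tau=3\cdot2^{-r/2}$.

The weights $c=(\nu+\tau\pi)/(1+\tau)$ thus satisfy $\sum_wc(w)V(w)\succeq0$. Finally, for large $\ell$,

$$\sum_wc(w)\operatorname{viol}(w_\alpha)\le N'(\eta+\tau)\le2^{-r/4}.\qquad\square$$

## 6. The integrality gap

It remains to express the equations as classification constraints. We specify each observation by its margin $y_iH_i\lambda$, a linear form with coefficients in $\{-1,0,1\}$. The labels can then be chosen arbitrarily.

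Let $T=3N$. The base classifiers have weights $\lambda_{j,a}$, for $j\in[N]$ and $a\in[k]$, and $\lambda'_0,\dots,\lambda'_T$. The first observations form the triangular example of [8, Section 4], with margins

$$\lambda'_i-\sum_{l<i}\lambda'_l\qquad(0\le i\le T).\tag{6}$$

Next, take each equation $c$ of $A'\beta=b'$ and each choice of $\alpha_j\in[k]$ for the at most five variables occurring in it. Add two observations with margins

$$\lambda'_0\pm\Bigl(\sum_jA'_{cj}\lambda_{j,\alpha_j}-b'_c\lambda'_T\Bigr).\tag{7}$$

There are $m_0\le T+1+2N'k^5$ observations and $u=T+1+Nk$ base classifiers. Both numbers are at most $\ell\cdot$polylog. For $\alpha\in[k]^N$, let $S_\alpha$ consist of the observations (6) and those observations (7) whose choices agree with $\alpha$.

**Lemma 6.1.** *Every classifier misclassifies an observation of each $S_\alpha$. For each table $w$, there is a classifier $\lambda(w)$ that misclassifies exactly $\operatorname{viol}(w_\alpha)$ observations of $S_\alpha$, for every $\alpha$.*

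**Proof.** Suppose that all margins in $S_\alpha$ are at least one. By (6), $\lambda'_T\ge2^{T-1}\lambda'_0>0$. By (7), the real vector $\beta_j=\lambda_{j,\alpha_j}/\lambda'_T$ satisfies every equation of $A'\beta=b'$ within $2^{1-T}$.

Apply Cramer's rule and Hadamard's inequality to a minimal inconsistent subsystem. This gives at most $N+1$ integer multipliers, each of magnitude at most $5^{N/2}$, that cancel the left sides and sum the right sides to a nonzero integer. Hence $1\le(N+1)5^{N/2}2^{1-3N}$, which is false.

For the second claim, take $\lambda'_i=2^i$ and $\lambda_{j,a}=2^Tw_{j,a}$. The margins (6) equal one. The two margins (7) equal one if $w_\alpha$ satisfies equation $c$. Otherwise exactly one of them is less than one. □

**Theorem 6.2.** *There is an absolute constant $c$ with the following property. Let $t$ be sufficiently large, let $n_t=t(\log t)^c$, and let $m\ge n_t$. There is a data set with $m$ observations and at most $n_t$ base classifiers such that, for every $C\ge0$, every linear or semidefinite relaxation of size at most $2^t$ has gap at least*

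$$\bigl(2^{-t}+2Cn_t^2/m\bigr)^{-1}.$$

**Proof.** Choose $\ell=t(\log t)^{O(1)}$ so that $r\ge4t$, and choose $c$ so that $m_0,u\le n_t$. Repeat each observation of the above data set $m'=\lfloor m/m_0\rfloor\ge m/(2n_t)$ times. Add arbitrary observations to reach a total of $m$. Let $S'_\alpha$ consist of the $m'$ copies of $S_\alpha$. By Lemma 6.1, $z(S'_\alpha)\ge m'$.

Let $\xi(w)$ indicate the errors of $\lambda(w)$. The points $x(w)=(\xi(w),\mathbb 1)$ lie in $\mathcal F$, and hence in any relaxation $Q$. Their objective values for $S'_\alpha$ are $m'\operatorname{viol}(w_\alpha)+Cu$. If $Q$ has size at most $2^t$, Proposition 5.2 gives an $\alpha$ with

$$z_Q(S'_\alpha)\le m'2^{-t}+Cu .$$

Comparing this with $z(S'_\alpha)\ge m'$ proves the theorem. □

For $C=0$, take $t=\lfloor m/(\log m)^c\rfloor$. Every relaxation of size at most $2^t$ then has gap at least $2^t$. On the same data, Proposition 2.1 gives size $O(m)$ with gap $2^{O(m\log m)}$, and the convex hull of $\mathcal F$ gives size $2^{O(m)}$ with gap one. Both exponents in the lower bound are therefore optimal up to polylogarithmic factors.

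For $1\le C\le m$ and relaxations of polynomial size, take $t=O(\log m)$ with $2^t\ge m$. The gap is at least $(m/C)/(\log m)^{2+o(1)}$, against the upper bound $m/C$. For any fixed $\delta>0$, even size $2^{m^\delta}$ leaves a gap of at least $m^{1-2\delta-o(1)}/C$.

The argument also applies to the Lasserre hierarchy with a fixed objective. A level-$j$ solution for (2) is a linear functional on the polynomials of degree at most $2j+1$ in $(\xi,\mu,\lambda)$. It maps $1$ to $1$ and vanishes on multiples of $\xi_i^2-\xi_i$ and $\mu_i^2-\mu_i$. It is nonnegative on $f^2g$ whenever $\deg f\le j$ and $g$ is $1$ or the slack of a linear constraint.

**Corollary 6.3.** *For infinitely many $m$, there is a data set with $m$ observations on which every classifier makes an error, but the minimum of $\sum_{i=1}^m\xi_i$ at level $m/(\log m)^{O(1)}$ of the Lasserre hierarchy for (2) is at most $2^{-m/(\log m)^{O(1)}}$.*

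**Proof.** The observations in $S_\alpha$, with the base classifiers that vote on them, form the same data set for every $\alpha$. It has $m=T+1+2N'$ observations, so $K=m^{m/2}\ge2^T$.

Write (2) for all $m_0$ observations, using these values of $m$ and $K$ as the constants. Each $(\xi(w),\mathbb 1,\lambda(w))$ is feasible, because its weights are at most $2^T$ and its margins are at least $1-5\cdot2^T$. The level-$j$ relaxation of this program has size $\ell^{O(j)}$, which is at most $2^{r/4}$ for some $j=\Omega(r/\log\ell)$. By Proposition 5.2, it has a solution with $\sum_{i\in S_\alpha}\xi_i\le2^{-r/4}$ for some $\alpha$. Restricting this solution to the variables of $S_\alpha$ gives the required solution. □

## 7. Conclusion

The exponential gap of the soft margin relaxation cannot be removed by a better compact formulation. It persists under any valid inequalities, auxiliary variables and semidefinite constraints chosen independently of the sample, until the formulation has size $2^{m/\mathrm{polylog}\,m}$. When $C\ge1$, the gap $m/C$ obtained from elementary inequalities is within a polylogarithmic factor of the best possible at polynomial size. The theorem does not restrict methods that generate arbitrary cuts after seeing the objective, such as those of [7], and so it gives a reason to use them.

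We have not shown that size $2^{\delta m}$ forces gap $2^{\delta m}$ for some constant $\delta>0$. One obstacle is the logarithmic degree of the cyclic expander in Lemma 3.1. Our data sets also use base classifiers that abstain, and we leave open whether the same bounds hold for $H\in\{-1,1\}^{m\times u}$.
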